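# Parasites by Architecture: Which Interchange Tests Can Linear Alignment Maps Pass Whatever the Weights?

Claude

*Autonomous unpublished manuscript*

## Abstract

An interchange test is evidence about a network's mechanism only if the network could have failed it. Linear alignment maps are known to pass such tests spuriously, through *parasite features*, when the network has suitable steering directions. We show that pre-norm transformers supply the steering themselves, and we determine exactly which tests are affected. We consider one variable patched at the final token, a fixed set of $K$ answer tokens, and linear maps of unrestricted norm. A linear program that does not involve the model sorts tests into three classes. *Free* tests are passed, on any number of prompts, by every transformer that has width at least $2K$, a full-rank answer unembedding, and an accurate linear probe for the input types. Free and *tied* tests are passed before the last layer by almost every transformer, with no probe. This second result allows a number of prompts linear in the width, under conditions on the prompts, heads and MLP width. *Charged* tests fail on an open set of weights. Under the conditions of the second result, every algorithm with an $m$-valued variable and $K$ equally likely answers reaches interchange accuracy at least $1-m/K$. Under those of the first, the carry-one hypothesis for two-digit addition reaches 98.5%.

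## 1 Introduction

Causal abstraction counts a network as implementing an algorithm when the two respond alike to interventions (Beckers and Halpern, 2019; Geiger et al., 2025). The comparison passes through a learned alignment map, which may do some of the work itself. With arbitrary non-linear maps it can do all of it (Sutter et al., 2025). The usual safeguard is to require a linear map.

Sutter et al. (2026) showed that this safeguard can fail. A linear map can read a direction that discriminates the inputs and write to an unrelated direction that steers the output. They call the result a **parasite feature**. Their theorem assumes that the steering direction exists, and their experiments find surprising examples, such as directions that add a constant to a sum. They leave open how often parasites can imitate a hypothesis that a researcher would actually propose.

We answer a weight-independent form of this question: *which interchange tests can a linear map pass whatever the transformer has learned?* For final-token interventions in pre-norm transformers, with the output read from a fixed answer set, we give a complete classification.

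| Class of test | Any weights and any number of prompts, given an accurate linear probe (Theorem 1) | Almost all weights and $O(d)$ prompts at width $d$, with no probe (Theorem 2) |
|---|---|---|
| Free | passed | passed |
| Tied | fails on an open set of weights | passed |
| Charged | fails on an open set of weights | fails on an open set of weights |

The size and rank conditions behind the table are given in §5. Neither theorem assumes a steering direction, random weights, or an infinite-width limit.

The first two classes are large. For *every* algorithm, they contain the test made of all pairs whose target answer is not among the source prompt's own possible answers. When a task has many answers, these are nearly all pairs. Under our conditions, high accuracy is then guaranteed before anything is known about how the model solves the task (§6).

## 2 Causal Abstraction

**Algorithms.** Let $X$ be a finite set of prompts and $Y$ a set of $K\ge2$ answer tokens. Following Sutter et al. (2026), an algorithm has one inner variable. It computes $v=f(x)\in\{0,\dots,m-1\}$, where $m\geq 2$, and outputs $g(x,v)\in Y$. Interchanging the variable from a source $s$ into a base $b$ gives the target $g(b,f(s))$. The **candidates** of a prompt are $C_x=\{g(x,v):0\le v<m\}$.

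**Transformers.** We use causal pre-norm transformers with $L$ blocks, $H$ heads of dimension $d_h$, and width $d=Hd_h$. The normalisation is
$$\mathsf n(z)=z\big/\sqrt{\|z\|^2/d+\epsilon_0},\qquad \epsilon_0>0 .$$
The state $z_j$ at position $j$ starts as a token embedding plus a position embedding. Each block first adds
$$\sum_{a=1}^H W^O_a\sum_{i\le j}\operatorname{softmax}_i\big(\langle W^Q_a\mathsf n(z_j),W^K_a\mathsf n(z_i)\rangle\big)\,W^V_a\mathsf n(z_i),$$
and then adds $W_2\,\sigma(W_1\mathsf n(z_j)+b_1)+b_2$. The activation $\sigma$ is real-analytic and not a polynomial, as GELU and SiLU are. The answer logits are $U\mathsf n(z)$, where $z$ is the last state at the final position and $U\in\mathbb R^{K\times d}$. The network outputs $y$ if the logit of $y$ is strictly the largest. "Almost every" refers to Lebesgue measure on all these weights.

**Linear alignments.** Fix a layer $1\le\ell\le L$, and let $h_x$ be the final-position state of prompt $x$ after block $\ell$. Applying an invertible linear map, swapping some coordinates, and inverting the map replaces $h_b$ by
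$$h_b+P(h_s-h_b),\qquad P^2=P .$$
Every idempotent $P$ arises in this way, so we call $P$ a **linear alignment**.

**Tests.** A **test** $\mathcal T$ is a non-empty set of triples $(b,s,y)$, with at most one target $y$ for each ordered pair. An alignment **passes** it if, for every triple, patching from $s$ into $b$ makes the network output $y$.

We also allow tests on a finite set $\mathcal S$ of **types**, where each prompt has a type $t(x)\in\mathcal S$. A triple of such a test is required of all prompts having the given base and source types.

## 3 Motivating Example: Carry-One Through the Direct Path

The carry-one hypothesis (Mueller et al., 2025) says that a model adds two-digit numbers by computing a carry bit, which raises the tens digit. The base $27+64$ has candidates $\{81,91\}$. The source $18+11$ has no carry, so the target is $81$.

Give each prompt a score vector $\theta_x\in\mathbb R^K$. On the prompt's own candidates, set $\theta_x(y)=y/2-M$ for a large $M$. On all other answers, set $\theta_x(y)=f(x)\,y$. At the two base candidates, $\theta_s-\theta_b$ then equals
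$$M+\big(f(s)-\tfrac12\big)y,$$
and it is much smaller elsewhere. So it selects $91$ if the source has a carry and $81$ otherwise.

If a probe can read $\theta_x$, an alignment can add a large multiple of $\theta_s-\theta_b$ to the logits through the residual stream. Later blocks cannot prevent this, because normalisation bounds their output. The interchange succeeds whatever those blocks compute.

Two obstacles limit this construction. First, it is additive in base and source, so it cannot produce an exclusive-or of the two. We will see that almost any later blocks can be made to supply the missing interaction.

The second obstacle is real. The prompts $21+34=55$ and $38+37=75$ have target $65$ in *both* directions. The two patched states always sum to $h_b+h_s$, so the alignment cannot push both towards $65$ through the direct path. The next section identifies all obstacles of these two kinds.

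## 4 Defining Free, Tied, and Charged Tests

Each triple $(b,s,y)$ and each rival answer $y'\ne y$ give a **constraint** $c=(b,s,y,y')$. Write $a_c=e_y-e_{y'}\in\mathbb R^K$. The constraint asks that the patched logits have positive inner product with $a_c$.

**Definition 1.** A **circulation** is an assignment of weights $\lambda_c\ge0$ to constraints such that, for every prompt or type $x$,
$$\sum_{c\text{ with base }x}\lambda_ca_c=\sum_{c\text{ with source }x}\lambda_ca_c .$$
The common value $q_\lambda(x)\in\mathbb R^K$ is the **charge** at $x$.

**Definition 2.** A test is **free** if its only circulation is zero. It is **tied** if it has a non-zero circulation but all circulations have zero charge everywhere. Otherwise it is **charged**.

Circulations form a polyhedral cone, so linear programming decides the class of a test in polynomial time. Three examples illustrate the classes.

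- The triples $(v,v',y_{v'})$ for types $v\ne v'$ and distinct answers $y_v$ form a free test. Here the patched variable is the answer itself.
- The four triples $(b_i,s_j,i\oplus j)$, for $i,j\in\{0,1\}$ and four distinct prompts, form a tied test.
- A test containing both $(b,s,y)$ and $(s,b,y)$ is charged. So is one containing $(x,x,y)$.

**Definition 3.** A constraint is **tight** if some circulation gives it positive weight. Let $Y_b$ be the span of the vectors $a_c$ over tight constraints with base $b$. The **tie dimension** of the test is $\max_b\dim Y_b$.

The tie dimension is at most $K-1$, and is often much smaller.

## 5 Necessary and Sufficient Conditions for Passing a Test

Our first theorem keeps a discrimination assumption, similar to that of Sutter et al. (2026), and drops steerability.

**Assumption 1 ($\varepsilon$-decodable types).** Some affine map $p:\mathbb R^d\to\mathbb R^{\mathcal S}$ satisfies $\|p(h_x)-e_{t(x)}\|_1\le\varepsilon$ for all $x\in X$.

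**Theorem 1.** *Let $\mathcal T$ be a test on a set $\mathcal S$ of types, and let $1\le\ell\le L$.*

*(a) If $\mathcal T$ is free, there is an $\varepsilon>0$, depending only on $\mathcal T$, with the following property. For every finite set of typed prompts and every transformer with $d\ge2K$, $\operatorname{rank}U=K$ and $\varepsilon$-decodable types, a linear alignment of rank $K$ passes $\mathcal T$.*

*(b) If $\mathcal T$ is not free, take any $\varepsilon>0$ and $d\ge K+|\mathcal S|$. Over a large enough vocabulary, there are typed prompts and a non-empty open set of weights for which $\operatorname{rank}U=K$, the types are $\varepsilon$-decodable, and no linear alignment passes $\mathcal T$.*

*Proof sketch.* Appendix B has the full proof. By duality, a free test has scores like those of §3, which we amplify. For the converse, summing the constraints along a circulation cancels the alignment and leaves an inequality that the weights can violate. ∎

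The alignment in (a) is built from the probe, $U$, and a bound on the logits. It therefore also works on held-out prompts that obey the probe tolerance and the bound. It keeps working if all later blocks are deleted.

Our second theorem drops the probe as well. Let $N=|X|$.

**Assumption 2 (Prompts).** The prompts have a common length $T\ge2$ and remain distinct when their last token is removed. The MLP width is at least the number of their distinct non-empty prefixes.

**Assumption 3 (Room).** For some $k\ge1$ that bounds the tie dimension, $d\ge K+k(4N+3d_h)$.

In words, Assumption 2 covers equal-length templates with a common last token, and an MLP width of $NT$ always suffices. Assumption 3 allows a number of prompts linear in $d$ when $k$ is fixed.

**Theorem 2.** *Let $\mathcal T$ be a test on $N$ prompts that satisfy Assumption 2.*

*(a) Suppose that $\mathcal T$ is free or tied, Assumption 3 holds, and $1\le\ell<L$. For all weights outside a closed set of measure zero, a linear alignment of rank $N$ passes $\mathcal T$.*

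*(b) Suppose that $\mathcal T$ is charged, $d\ge\max(K,3)$, and $1\le\ell\le L$. On a non-empty open set of weights, no linear alignment passes $\mathcal T$. If each prompt has a correct answer, and some charge $q_\lambda(x)$ is positive at a wrong answer for $x$, these weights can be chosen to answer every prompt correctly.*

*Proof sketch.* Appendix C has the full proof. We use the direct path to put all tight constraints in an exact tie, and let attention break the ties.

The difficulty is that the later blocks are arbitrary, and may respond differently to every patch. We therefore make every patch point almost along one direction $w$ or its negative. Normalisation then leaves only two responses per base prompt. The Borsuk–Ulam theorem provides a $w$ for which these two responses agree on the tied answers, for all prompts at once. A small tilt away from $w$ then decides each pair separately. ∎

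Part (a) is not ordinary interpolation. An alignment chooses one vector per prompt, but must satisfy up to $N(N-1)$ pairs. At $\ell=L$, where no later block exists, tied tests fail for *all* weights (Appendix C).

The theorem also applies to trained networks, by an argument of Nikolaou et al. (2026). For an analytic loss, a gradient step has an analytic Jacobian determinant. This determinant is non-zero at the origin for all but finitely many step sizes. For the other step sizes, the step is a local diffeomorphism off a null set, so it preserves having a density. Starting from any density, (a) thus holds with probability one after finitely many such steps.

## 6 Results for Algorithms

Say that a pair $(b,s)$ **collides** if $g(b,f(s))\in C_s$. An algorithm's **collision-free test** consists of the triples $(b,s,g(b,f(s)))$ for all other pairs. Proofs for this section are in Appendix D.

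### 6.1 Every Algorithm

**Corollary 1.** *Suppose that Assumption 2 holds and $d\ge K+(m-1)(4N+3d_h)$. For almost every transformer, every layer $1\le\ell<L$, and every algorithm with an $m$-valued variable, some linear alignment is correct on all non-colliding pairs. If base and source are drawn independently from one distribution on $X$, its accuracy is at least*
$$1-m\,\max_{v,y}\ \Pr_x\big[g(x,v)=y\big].$$

With equally likely answers for each $v$, the bound is $1-m/K$. For example, take a binary variable, $K=200$, $d=4096$ and $d_h=128$. The width condition allows 878 prompts, and the guaranteed accuracy is 99%. The algorithm need not be related to any task the model can solve.

Tasks with few answers are affected too. If no prompt is used both as a base and as a source, every charge vanishes. Theorem 2(a) then applies with $k=K-1$, whatever the targets are.

### 6.2 Carry-One

Call an algorithm with $m=2$ **ordered** if some $\pi:Y\to\mathbb R$ satisfies $\pi(g(x,1))>\pi(g(x,0))$ whenever these two answers differ. Give $x$ the type $(f(x),g(x,0),g(x,1))$.

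**Corollary 2.** *The collision-free test of an ordered algorithm is free as a test on types. In particular, draw the operands of an addition uniformly from $\{10,\dots,99\}$. Consider any transformer satisfying the hypotheses of Theorem 1(a), with types given by the sum and the carry.*

- *The carry-one algorithm has a linear alignment with accuracy above 98.5%.*
- *For each $j\ge1$, the false algorithm in which the carry is worth $j$, namely $g(x,v)=\mathrm{sum}(x)+j(v-f(x))$, has one with accuracy above 95.5%.*

Sutter et al. (2026) found empirically that they could align such false algorithms in one model. With rank-$K$ maps, this is a property of the hypothesis and the architecture, given the probe.

### 6.3 Limits

Both the number of prompts and the exclusion of some pairs in Corollary 1 are needed. A **meeting pair** is a pair of triples $(b,s,y)$ and $(s,b,y)$ in which $y$ is the correct answer of neither prompt.

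**Proposition 1.** *Suppose that Assumption 2 holds and $d\ge\max(K,3)$, and fix a layer.*

*(a) If $N=d+2$, there is an algorithm with $m=2$ and a non-empty open set of weights that solve its task, but for which no linear alignment passes its collision-free test.*

*(b) For any task, there is a non-empty open set of weights that solve it and for which every linear alignment fails at least one direction of every meeting pair.*

For binary variables, the largest number of prompts in Corollary 1 thus lies between $\lfloor(d-K-3d_h)/4\rfloor$ and $d+1$.

## 7 Discussion

**Designing tests.** The class of a test can be computed before running a model. Under our assumptions, the existence of an alignment passing a free test adds nothing to the existence of the probe. A tied test is informative about generic weights only if it violates the hypotheses of Theorem 2(a), for instance by having many prompts.

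A charged test does constrain the weights, through inequality (3) below. This suggests reporting accuracy separately on meeting pairs. In Carry-One they lie among the 1.5% of pairs that collide, so an average over random pairs hides them. Passing them is still no proof of faithfulness, since particular weights may support other parasites.

**Scope.** We prove that alignments exist, and do not show that gradient-based search finds them. They have rank $K$ or $N$ and may have very large norm. Those of Theorem 2 also need high numerical precision. We make no claim about rotations, earlier positions, several simultaneous variables, or an argmax over the whole vocabulary. We have not measured whether pretrained models meet the tolerance in Assumption 1.

Theorem 1(a) uses the architecture only through Lemma 1. It therefore also holds with rotary positions, grouped queries and gated MLPs. Theorem 2 is proved for the architecture of §2.

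## 8 Relation to Prior Work

Sutter et al. (2026) is the closest work, and our alignments use its separation of reading from writing. Its theorem gives sufficient conditions in terms of an assumed steering direction. Ours give necessary and sufficient conditions on the test, and construct the steering. Earlier, Makelov et al. (2024) described illusions that link disconnected and dormant directions, an interpretation disputed by Wu et al. (2024). Our patches are divergent in the sense of Grant et al. (2026).

Sutter et al. (2025) prove that unrestricted non-linear maps align any algorithm under weak assumptions. Their result covers all pairs and many variables. Corollary 1 shows that, for one variable and $O(d)$ prompts, linear maps already suffice outside collisions. Geiger et al. (2024) and Arora et al. (2024) probed the expressivity of alignment search with random networks and control tasks. Tanyel and Ayvaz (2026) give a first-order account of how learned orthogonal patches can exceed the effect of a whole-state patch.

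Several ingredients are borrowed. Taimeskhanov et al. (2026) use the boundedness of normalised blocks to analyse very strong steering, and Jiang and Haghtalab (2025) use it to prove surjectivity. Our genericity arguments follow the analytic method of Nikolaou et al. (2026). The duality between scores and circulations is related to cyclic monotonicity (Rochet, 1987). To our knowledge, the classification and the Borsuk–Ulam construction are new.

## 9 Conclusion

For linear alignments at the final token of a pre-norm transformer, whether a test can be passed regardless of the weights is decided by its circulations. Under our size and probe conditions, the tests that can be so passed include almost all pairs of the carry-one benchmark. On prompt sets of size linear in the width, they include almost all pairs of any algorithm with a few-valued variable and many evenly used answers. A claim of causal abstraction should therefore be accompanied by a check that its test could have failed.

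## References

- Arora, Jurafsky and Potts (2024). CausalGym: Benchmarking causal interpretability methods on linguistic tasks. *ACL*.
- Beckers and Halpern (2019). Abstracting causal models. *AAAI*.
- Geiger, Wu, Potts, Icard and Goodman (2024). Finding alignments between interpretable causal variables and distributed neural representations. *CLeaR*.
- Geiger et al. (2025). Causal abstraction: A theoretical foundation for mechanistic interpretability. *JMLR*.
- Grant, Han, Tartaglini and Potts (2026). Addressing divergent representations from causal interventions on neural networks. arXiv:2511.04638.
- Jiang and Haghtalab (2025). On surjectivity of neural networks: Can you elicit any behavior from your model? arXiv preprint.
- Makelov, Lange, Geiger and Nanda (2024). Is this the subspace you are looking for? *ICLR*.
- Matoušek (2003). *Using the Borsuk–Ulam Theorem*. Springer.
- Mityagin (2020). The zero set of a real analytic function. *Mathematical Notes*.
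- Mueller et al. (2025). MIB: A mechanistic interpretability benchmark. *ICML*.
- Nikolaou et al. (2026). Language models are injective and hence invertible. arXiv:2510.15511.
- Pinkus (1999). Approximation theory of the MLP model in neural networks. *Acta Numerica*.
- Rochet (1987). A necessary and sufficient condition for rationalizability in a quasi-linear context. *Journal of Mathematical Economics*.
- Sutter, Minder, Hofmann and Pimentel (2025). The non-linear representation dilemma. arXiv:2507.08802.
- Sutter, Yao, Boguraev, Minder, Di Maio, Hofmann, Mahowald and Pimentel (2026). Parasite features: Causal abstraction through spurious pathways. arXiv:2611.26711.
- Taimeskhanov, Vaiter and Garreau (2026). Towards understanding steering strength. arXiv:2602.02712.
- Tanyel and Ayvaz (2026). Whose effect is it? How objectives inflate learned subspace interventions. arXiv:2611.05033.
- Tucker (1956). Dual systems of homogeneous linear relations. In *Linear Inequalities and Related Systems*.
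- Wu et al. (2024). A reply to Makelov et al. (2023)'s "interpretability illusion" arguments. arXiv:2401.12631.

## A Preliminary Lemmas

We use three standard results.

- **Borsuk–Ulam** (Matoušek, 2003). A continuous map into $\mathbb R^M$, from a sphere centred at the origin of a space of dimension at least $M+1$, takes equal values at some antipodal pair.
- **Tucker (1956).** For any real matrix $\Delta$, there are $\theta$ and $\lambda\ge0$ with $\Delta\theta\ge0$, $\Delta^\top\lambda=0$, and $\lambda+\Delta\theta>0$ in every coordinate.
- **Analytic zero sets** (Mityagin, 2020). A real-analytic function on $\mathbb R^n$ that is not identically zero vanishes only on a null set.

All transformer states are analytic in the weights. We say that a block is *off* if its $W^O_a$, $W_2$ and $b_2$ are zero. Write $\nu(z)=\sqrt d\,z/\|z\|$.

Fix a base prompt $b$. By causal masking, a patch does not change earlier positions. Each sublayer after block $\ell$ therefore adds to the final position a smooth function $\Phi_i^b:\mathbb R^d\to\mathbb R^d$ of its normalised input. Put $F_b=\sum_iU\Phi_i^b$.

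**Lemma 1.** *If $h_b$ is replaced by $z$, the logits are a positive multiple of $Uz+r_b(z)$, where $r_b$ is continuous and has the following properties.*

*(i) $\|r_b(z)\|_\infty\le\kappa$ for all $b\in X$ and all $z$. The bound $\kappa$ is continuous in the weights, and is zero when the later blocks are off.*

*(ii) For fixed $z_0$ and $\delta\neq0$, $r_b(z_0+\rho\delta)\to F_b(\nu(\delta))$ as $\rho\to\infty$.*

*Proof.* The final normalisation multiplies by a positive scalar. So $r_b(z)=\sum_iU\Phi^b_i(\mathsf n(z_i))$, where $z_i$ is the input of sublayer $i$. For (i), take
$$\kappa=\max_b\sum_i\max_{\|u\|\le\sqrt d}\|U\Phi_i^b(u)\|_\infty .$$
All updates are likewise bounded, so $z_i-z$ is bounded independently of $z$. Hence $\mathsf n(z_i)\to\nu(\delta)$ for every $i$, which gives (ii). ∎

In particular, if $P$ satisfies the constraint $c=(b,s,y,y')$, then
$$\big\langle a_c,\;Uh_b+UP(h_s-h_b)\big\rangle>-2\kappa.\tag{1}$$

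**Lemma 2.** *Suppose that Assumption 2 holds and $d\ge3$. Assign any vector to each non-empty prefix. Then some embeddings and first-block weights give every prefix its assigned vector as its last state after block 1.*

*Proof.* We first make the states after the first attention sublayer distinct. By analyticity, it suffices to separate each pair of prefixes by some choice of weights. If their lengths or last tokens differ, embeddings alone do this.

Otherwise both have length $j$ and differ at some $i<j$. Embed position $i$ as $e_1$, position $j$ as $e_2$, and the first prefix's $i$-th token as $e_3$. Set all other embeddings to zero. Use one head, with score $\gamma\,\mathsf n(z_j)_2\,\mathsf n(z_{i'})_1$ at position $i'$, that copies coordinate 3. As $\gamma\to\infty$, it attends only to $i$. Its output tends to a non-zero vector on the first prefix and to zero on the second.

Since $\mathsf n$ is injective, the MLP now receives distinct inputs $u_\alpha$, one for each prefix $\alpha$. The rest is standard interpolation (Pinkus, 1999). Choose $\beta$ at which no derivative of $\sigma$ vanishes, and $w$ with all $\langle w,u_\alpha\rangle$ distinct. The functions $t\mapsto\sigma(t\langle w,u_\alpha\rangle+\beta)$ are linearly independent, since their derivatives at zero form a scaled Vandermonde matrix. So there are neurons, one per prefix, whose activation matrix is invertible. Then $W_2$ can produce any outputs. ∎

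For scores $\theta=(\theta_x)$ in $\mathbb R^K$, define $(\Delta\theta)_c=\langle a_c,\theta_s-\theta_b\rangle$. Circulations are exactly the $\lambda\ge0$ with $\Delta^\top\lambda=0$. Thus
$$\textstyle\sum_c\lambda_c(\Delta\theta)_c=0\quad\text{for every circulation }\lambda\text{ and every }\theta.\tag{2}$$

**Lemma 3.** *(i) Some $\theta^0$ has $(\Delta\theta^0)_c=0$ for tight $c$, and $(\Delta\theta^0)_c\ge1$ for all other $c$.*

*(ii) Suppose that the test is not charged. For any vectors $o_x\in\mathbb R^K$, some $\theta$ satisfies $\langle a_c,o_b+\theta_s-\theta_b\rangle=0$ for all tight $c$.*

*Proof.* (i) Take $\theta$ and $\lambda$ from Tucker's theorem. By (2), $\Delta\theta$ vanishes on tight constraints. On the others $\lambda_c=0$, so $(\Delta\theta)_c>0$. Rescale $\theta$.

(ii) The linear system is solvable if $\sum_c\mu_c\langle a_c,o_b\rangle=0$ for every real $\mu$ that is supported on tight constraints and has $\Delta^\top\mu=0$. By adding circulations, obtain a circulation $\lambda$ that is positive on all tight constraints. For small $\eta>0$, $\lambda+\eta\mu$ is also a circulation. Both have zero charge. So $\sum_{c\text{ with base }x}\mu_ca_c=0$ for every $x$, which gives the required identity. ∎

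## B Proof of Theorem 1

We construct the alignment for (a) in two steps, and prove (b) in a third.

**Step 1.** *There is a matrix $A\in\mathbb R^{K\times d}$, whose rows are independent together with those of $U$, such that $\langle a_c,A(h_s-h_b)\rangle\ge1/4$ for every constraint and all prompts of its types.*

*Proof.* No constraint is tight, so Lemma 3 gives $\Delta\theta^0\ge1$. Set $\varepsilon=1/(8\max_t\|\theta^0_t\|_\infty)$. Compose the probe with the linear map $e_t\mapsto\theta_t^0$. The result is an affine map that sends each $h_x$ within $1/8$ of $\theta^0_{t(x)}$ in every coordinate. Its linear part $A$ satisfies
$$\langle a_c,A(h_s-h_b)\rangle\ge1-4\cdot\tfrac18=\tfrac12 .$$
Since $d\ge2K$ and $U$ has rank $K$, an arbitrarily small perturbation of $A$ makes the $2K$ rows independent. ∎

**Step 2.** *A linear alignment of rank $K$ passes the test.*

*Proof.* Fix $R>8(\kappa+\max_x\|Uh_x\|_\infty)$. By independence of the rows, some $W\in\mathbb R^{d\times K}$ has $AW=I$ and $UW=RI$. Then $P=WA$ is idempotent of rank $K$, and $UP=RA$. For every patched state $z$,
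$$\langle a_c,Uz+r_b(z)\rangle\ge R/4-2\|Uh_b\|_\infty-2\kappa>0.\qquad∎$$

**Step 3.** *If there is a circulation $\lambda\ne0$, the test fails on an open set as described in (b).*

*Proof.* Take $d+1$ prompts of each type, all with different last tokens. Turn all blocks off and let $U$ read the first $K$ coordinates. Number the types and put $z_t=e_{K+t}$. Embed the last tokens so that the states of type $t$ are the vertices of a small simplex with $z_t$ in its interior.

For small enough simplices, all nearby weights have $\varepsilon$-decodable types and $\operatorname{rank}U=K$. There is also a fixed $\rho>0$ such that, for all nearby weights, the convex hull of the states of type $t$ contains the ball of radius $\rho$ around $z_t$.

Suppose that $P$ passes. Inequality (1) is affine in $h_b$ and in $h_s$, so it extends to these convex hulls. For a constraint $c$ with base type $t$ and source type $t'$, put $u=U^\top a_c/\|U^\top a_c\|$. Evaluating (1) at $z_t-\rho u$ and $z_{t'}-\rho u$ gives
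$$\langle a_c,Uz_t+UP(z_{t'}-z_t)\rangle>\rho\|U^\top a_c\|-2\kappa .$$
Sum these with weights $\lambda_c$. By (2) with $\theta_t=UPz_t$, the alignment cancels:
$$\sum_t\langle q_\lambda(t),Uz_t\rangle>\sum_c\lambda_c\big(\rho\|U^\top a_c\|-2\kappa\big).$$
At our chosen weights, the left side is zero and the right side is $\sqrt2\rho\sum_c\lambda_c>0$. So the inequality is false in a neighbourhood of them. ∎

## C Proof of Theorem 2

We prove (a) in five steps. Steps 1–3 construct an alignment under two rank conditions, for all but finitely many values of one gain. Step 4 shows that the rank conditions hold almost everywhere, and Step 5 removes the gain. Step 6 proves (b).

Number the prompts $1,\dots,N$. As the test is not charged, all its triples have $b\ne s$. Let $\Pi_b$ be the orthogonal projection onto $Y_b$, and put $M=\sum_b\dim Y_b\le kN$.

Choose a set $\mathcal A$ of $k\lceil N/d_h\rceil$ heads in the last block. Their total dimension $D$ is at most $k(N+d_h-1)$. Assumption 3 gives
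$$d\ge K+3D+M+1,\qquad d\ge 2N,\qquad d\ge K+N+D .$$
In particular, the block has enough heads.

Multiply the output matrices of these heads by a gain $\tau\neq0$. This changes no $h_x$, since $\ell<L$. It also changes none of the other functions $\Phi^b_i$. Hence
$$F_b=F_b^{\rm rest}+\tau F_b^{\mathcal A},$$
where neither function on the right depends on $\tau$. Let $G_b\in\mathbb R^{K\times d}$ be the derivative of $F_b^{\mathcal A}$ at zero. Steps 1–3 assume:

- **(R1)** The states $h_1,\dots,h_N$ are linearly independent.
- **(R2)** The map $\xi\mapsto\big(U\xi,(\Pi_bG_b\xi)_b\big)$ sends $\mathbb R^d$ onto $\mathbb R^K\oplus\bigoplus_bY_b$.

**Step 1.** *There is a $w\in\ker U$ of norm $\sqrt d$, independent of $\tau$, such that for all $b$ and $\tau$,*
$$\Pi_bF_b(w)=\Pi_bF_b(-w).$$
*Moreover, $F_b^{\mathcal A}$ has derivative $G_b$ at $\pm w$, and $G_bw=0$.*

*Proof.* Let $E$ be the common kernel of $U$ and of $W_a^Q,W_a^K,W_a^V$ for all $a\in\mathcal A$. Then $\dim E\ge d-K-3D\ge M+1$. Apply Borsuk–Ulam to the map $w\mapsto(\Pi_bF_b^{\rm rest}(w))_b$ on the sphere of radius $\sqrt d$ in $E$. This gives the equality for $F_b^{\rm rest}$.

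The function $F_b^{\mathcal A}$ sees its argument only through the query, key and value matrices of $\mathcal A$. It is therefore invariant under translation by $E$, which gives the remaining claims. ∎

**Step 2.** *For all but finitely many $\tau$, there are $\xi_1,\dots,\xi_N\in\ker U$ and $\eta>0$ with the following property. The vectors $\delta_{bs}=(s-b)w+\eta(\xi_s-\xi_b)$ are non-zero for $b\neq s$, and every tight constraint satisfies*
$$\big\langle a_c,\;F_b(\nu(\delta_{bs}))-F_b(w)\big\rangle>0 .$$

*Proof.* Put $\varsigma=\operatorname{sign}(s-b)$ and $\Pi^\perp=I-ww^\top/d$. For fixed $\xi$ and small $\eta$,
$$\nu(\delta_{bs})=\varsigma w+\eta\,\frac{\Pi^\perp(\xi_s-\xi_b)}{|s-b|}+O(\eta^2).$$
By Step 1,
$$\Pi_bF_b(\nu(\delta_{bs}))=\Pi_bF_b(w)+\eta\,\big((J^{\rm rest}+\tau J^{\mathcal A})\xi\big)_{bs}+O(\eta^2).$$
Here $J^{\rm rest}$ and $J^{\mathcal A}$ are the linear maps from $(\ker U)^N$ to $\bigoplus_{(b,s):\,b\ne s}Y_b$ given by
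$$(J^{\rm rest}\xi)_{bs}=\frac{\Pi_b\,(F_b^{\rm rest})'(\varsigma w)\,\Pi^\perp(\xi_s-\xi_b)}{|s-b|},\qquad (J^{\mathcal A}\xi)_{bs}=\frac{\Pi_bG_b(\xi_s-\xi_b)}{|s-b|}.$$
Neither depends on $\tau$.

The map $J^{\mathcal A}$ is onto. Indeed, given vectors $\zeta_{bs}\in Y_b$, (R2) provides for each $s$ a vector $\xi_s\in\ker U$ with
$$\Pi_sG_s\xi_s=0,\qquad \Pi_bG_b\xi_s=|s-b|\,\zeta_{bs}\quad\text{for all }b\ne s .$$
Then $J^{\mathcal A}\xi=\zeta$.

Let $S$ be a right inverse of $J^{\mathcal A}$. The square matrix $(J^{\rm rest}+\tau J^{\mathcal A})S=J^{\rm rest}S+\tau I$ is invertible for all but finitely many $\tau$. For such $\tau$, choose $\xi$ whose image has entry $\Pi_be_y$ at $(b,s)$ for every $(b,s,y)\in\mathcal T$.

For tight $c$ we have $a_c\in Y_b$, so $\langle a_c,\Pi_be_y\rangle=\langle a_c,e_y\rangle=1$. The quantity in the claim is therefore $\eta+O(\eta^2)$. Take $\eta$ small. ∎

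**Step 3.** *For each such $\tau$, a linear alignment of rank $N$ passes the test.*

*Proof.* Apply Lemma 3 with $o_b=Uh_b+F_b(w)$ to obtain $\theta^0$ and $\theta$. Let $U^+$ be a right inverse of $U$, which exists by (R2). For $R,\rho>0$, define
$$\psi_x=\rho\,(x\,w+\eta\,\xi_x)+U^+(\theta_x+R\,\theta_x^0),\qquad z_{bs}=h_b+\psi_s-\psi_b .$$
The part of $z_{bs}$ that depends on $\rho$ is $\rho\delta_{bs}$, which lies in $\ker U$. Fix $R$ and let $\rho\to\infty$. By Lemma 1(ii), $\langle a_c,Uz_{bs}+r_b(z_{bs})\rangle$ tends to
$$\langle a_c,o_b+\theta_s-\theta_b\rangle+R\,(\Delta\theta^0)_c+\big\langle a_c,F_b(\nu(\delta_{bs}))-F_b(w)\big\rangle .$$

If $c$ is tight, the first two terms vanish and the third is positive. Otherwise the second term is at least $R$, and the other two do not depend on $R$. Choose $R$ so that all limits are positive, and then choose $\rho$ so that all constraints hold.

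These finitely many strict inequalities survive a small perturbation of the $\psi_x$. By (R1) and $d\ge2N$, we may thus assume that $h_1,\dots,h_N,\psi_1,\dots,\psi_N$ are linearly independent. Define $Ph_x=\psi_x$ and $P\psi_x=\psi_x$, and let $P$ vanish on a complement of their span. Then $P$ is idempotent of rank $N$, and $h_b+P(h_s-h_b)=z_{bs}$. ∎

**Step 4.** *(R1) and (R2) hold for almost all weights.*

*Proof.* Each says that a matrix depending analytically on the weights has full rank. One example for each therefore suffices. For (R1), use Lemma 2 to set $h_x=e_x$, with the later blocks off.

For (R2), let $U$ read the first $K$ coordinates. By Assumption 2, the prefixes of length $T-1$ are distinct. The image of $\mathsf n$ is the open ball of radius $\sqrt d$. So Lemma 2 can give the length-$(T-1)$ prefix of $b$ a state whose normalisation is $e_{K+b}$, and give all shorter prefixes the state zero. Turn blocks $2,\dots,L-1$ off.

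Assign each pair $(b,i)$, for $1\le i\le k$, its own coordinate inside a head of $\mathcal A$. Do this so that the $k$ coordinates of any one prompt lie in different heads. Then set the weights of these heads as follows.

- The query matrices read $D$ distinct residual coordinates beyond the first $K+N$. Write $u_{b,i}$ for the one that feeds the head coordinate of $(b,i)$.
- In the head containing $(b,i)$, the key and value matrices send $e_{K+b}$ to the unit vector of that coordinate. They vanish on all other basis vectors not assigned in this way.
- $UW_a^O$ sends that unit vector to $\chi_{b,i}$, where $\chi_{b,1},\dots,\chi_{b,k}$ span $Y_b$.

Let $u$ be supported on the query coordinates. On prompt $b$, only position $T-1$ then has a non-zero key or value. Therefore
$$F_b^{\mathcal A}(u)=\sum_{i=1}^k\frac{e^{u_{b,i}}}{e^{u_{b,i}}+T-1}\,\chi_{b,i},\qquad G_bu=\frac{T-1}{T^2}\sum_{i=1}^k u_{b,i}\,\chi_{b,i}.$$
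These vectors $u$ lie in $\ker U$ and map onto $\bigoplus_bY_b$. Since $U$ has rank $K$, (R2) holds. ∎

**Step 5.** *The weights for which no alignment of rank $N$ passes form a closed null set.*

*Proof.* For each fixed $P$, passing is an open condition on the weights. So the failing set is closed. Let $\mathcal F$ be the measurable subset of it on which (R1) and (R2) hold.

Write $\Theta_\tau$ for the weights $\Theta$ with gain $\tau$. The rank conditions are unchanged by a non-zero gain. By Steps 1–3, for each $\Theta$ only finitely many $\tau\in[1,2]$ have $\Theta_\tau\in\mathcal F$. By Fubini's theorem, $\{\Theta:\Theta_\tau\in\mathcal F\}$ is null for some $\tau\in[1,2]$. The map $\Theta\mapsto\Theta_\tau$ is a linear isomorphism, so $\mathcal F$ is null. With Step 4, this proves (a). ∎

**Step 6.** *Charged tests fail on an open set as described in (b).*

*Proof.* Let $\lambda\ne0$ be a circulation. Sum (1) with weights $\lambda_c$, and apply (2) with $\theta_x=UPh_x$. If any linear alignment passes the test, we obtain
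$$\sum_x\langle q_\lambda(x),Uh_x\rangle>-2\kappa\sum_c\lambda_c .\tag{3}$$

Choose $\lambda$ with non-zero charge. Use Lemma 2, with the later blocks off, to arrange $Uh_x=-q_\lambda(x)$. The left side of (3) is then negative and the right side is zero. So (3) is false in a neighbourhood of these weights.

Now let $y_x$ denote the correct answer of $x$, and suppose that $q_\lambda(x_0)$ is positive at some $y'\ne y_{x_0}$. Set $Uh_x=e_{y_x}$ instead, and subtract a large multiple of $e_{y'}$ from $Uh_{x_0}$. Nearby weights solve the task and violate (3). ∎

When $\ell=L$ we have $\kappa=0$. For a tied test, (3) then reads $0>0$, so the test fails for all weights.

## D Proofs for Section 6

**Proof of Corollary 1.** We may assume that some pair does not collide. Take $\theta_x=-\mathbf 1_{C_x}$. In a non-colliding pair, the target lies in $C_b\setminus C_s$, which is exactly where $\theta_s-\theta_b$ takes its largest possible value, 1. So $\Delta\theta\ge0$, with equality only when the rival also lies in $C_b\setminus C_s$. By (2), every tight constraint has $y,y'\in C_b\setminus C_s$.

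In Definition 1, the left side is therefore supported in $C_x$ and the right side is supported outside $C_x$. Both must vanish, so the test is not charged. Also, $Y_b$ consists of zero-sum vectors supported in $C_b$, so the tie dimension is at most $m-1$.

Apply Theorem 2(a) to each of the finitely many algorithms and layers. For the accuracy, condition on $s$. The target $g(b,f(s))$ equals each of the at most $m$ elements of $C_s$ with probability at most $\max_{v,y}\Pr[g(x,v)=y]$. ∎

**Proof of Corollary 2.** Fix $M>3\|\pi\|_\infty$. Put $\theta_x(y)=\pi(y)/2-M$ for $y\in C_x$, and $\theta_x(y)=f(x)\pi(y)$ otherwise. These scores depend only on the type of $x$.

On $C_b\setminus C_s$, the difference $\theta_s-\theta_b$ equals $M+(f(s)-\frac12)\pi(y)$. Elsewhere it is at most $2\|\pi\|_\infty$. For a non-colliding pair, its unique maximiser is thus the target. So $\Delta\theta>0$, and the test is free by (2).

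The addition algorithms are ordered by $\pi(y)=y$. It remains to bound their collision probabilities.

For Carry-One, $g(x,v)=10(A_x+v)+O_x$. Here $A_x$ is the sum of the tens digits, and $O_x$ is the sum of the ones digits modulo 10. The variable $O_x$ is uniform, and $A_x$ is independent of the ones digits. A pair collides exactly when $O_b=O_s$ and $A_b+f(s)-A_s\in\{0,1\}$.

The values of $A_x$ occur $1,2,\dots,9,\dots,2,1$ times out of 81. Hence $A_b-A_s$ equals 0 with probability $489/6561$, and equals each of $\pm1$ with probability $480/6561$. The collision probability is $969/65610<0.015$.

For a general increment $j$, each sum has probability at most $1/90$. Given $v$, at most two sums lead to any one answer. As in Corollary 1, the collision probability is at most $4/90<0.045$. ∎

**Proof of Proposition 1.** (a) Name the prompts $b_0,\dots,b_d,s$, and take two answers $y_0\neq y_1$. Set $f(b_i)=0$, $f(s)=1$, $g(b_i,v)=y_v$ and $g(s,v)=y_0$. Every correct answer is $y_0$. Each pair $(b_i,s)$ has target $y_1$ and does not collide.

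Use Lemma 2, with the later blocks off, to set $Uh_s=e_{y_0}$ and to place $h_s$ in the interior of a small simplex with vertices $h_{b_i}$. All nearby weights solve the task and satisfy $h_s=\sum_i\gamma_ih_{b_i}$ for some convex coefficients $\gamma_i$. For any $P$,
$$\sum_i\gamma_i\big(h_{b_i}+P(h_s-h_{b_i})\big)=h_s .$$
By (1), passing would imply $\langle e_{y_1}-e_{y_0},Uh_s\rangle>-2\kappa$. This is false near our weights.

(b) Use Lemma 2 to set $Uh_x=e_{y_x}$, with the later blocks off. For a meeting pair with target $y$, the two patched states sum to $h_b+h_s$. By (1), passing both directions would imply
$$\langle e_y-e_{y_b},U(h_b+h_s)\rangle>-4\kappa .$$
At our weights, the left side is at most $-1$ and $\kappa=0$. There are finitely many meeting pairs, so all these inequalities fail in one neighbourhood, and the weights in a small enough such neighbourhood solve the task. ∎
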